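# Online Network Revenue Management with Substitution: The Regret Exponent Tends to 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer with limited inventory sells $N$ substitutable products, each with a ladder of $L$ prices, and must learn demand from sales over $T$ periods. Treating the $K=L^N$ price vectors as unrelated arms costs regret of order $\sqrt{KT}$. Ferreira, Simchi-Levi and Wang asked whether the relations between demands at different prices can be exploited without a parametric model. We answer this question for the rank-based choice model, with no assumption on the distribution of preference lists and reservation prices. When only polylogarithmic dependence on $L$ is allowed, the optimal exponent of $T$ is strictly below $3/4$ for every $N$, and it converges to $3/4$ exponentially fast in $N$. Our algorithm deliberately tests prices near, but different from, the promising ones. Thompson sampling does not, and its exponent can be $1-O(1/N)$ even when it is given the true prior. For bandit optimization with multivariate distribution functions, we improve on the rate $T^{3/4}$ in every dimension and show that the rate $T^{2/3}$ is impossible already in dimension two.

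**Keywords:** revenue management, dynamic pricing, demand learning, rank-based choice, Thompson sampling

## 1 Introduction

### 1.1 Motivation and Setting

An online retailer with ten products and ten prices for each has ten billion price vectors. No selling season is long enough to try them all. What is learned at one price vector must therefore be used at others.

Ferreira et al. (2015) combine Thompson sampling with a linear program (LP) that accounts for inventory, and they keep a separate estimate for every price vector. They close by asking for a non-parametric method that uses the dependence among demands at different prices. Their example of such dependence is that demand falls as price rises.

For one product, falling demand is equivalent to each customer having a reservation price. A standard multi-product version gives each customer a preference list and a reservation price for each product on it. She buys the first product that she can afford. We let the distribution of these customers be arbitrary, so demand may have jumps and revenue may have many local maxima.

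Two outcomes seem plausible. The problem might suffer from the curse of dimensionality, with a regret exponent that tends to $1$ as products are added. Or it might be as easy as pricing one product, where the exponent is $2/3$. We show that neither is the case.

### 1.2 Literature Review

Table 1 lists the most relevant bounds. The literature falls into three groups.

| | prices set per period | demand model | inventory | regret |
|---|---|---|---|---|
| Badanidiyuru et al. (2013) | $N$ | unstructured | yes | $\sqrt{KT}$ |
| Ferreira et al. (2018) | $N$ | unstructured | yes | $\sqrt{KT}$ (Bayesian) |
| Besbes and Zeevi (2012) | $N$ | regular, Lipschitz | yes | $T^{(N+2)/(N+3)}$ |
| Kleinberg and Leighton (2003) | 1 | decreasing | no | $T^{2/3}$, tight |
| Castiglioni et al. (2026a) | $N$ | distribution function | no | $T^{3/4}$ |
| Castiglioni et al. (2026b) | 2 | distribution function | no | $T^{7/10}$ |
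| This paper, upper bound | $N$ | rank-based | yes | $T^{3/4-\Omega(1/N!)}$ |
| This paper, lower bound | $N$ | rank-based | not needed | $T^{3/4-O(2^{-N/2})}$ |

*Table 1: Regret bounds, omitting logarithmic factors*

The first group handles inventory and treats price vectors as separate arms, possibly after discretizing a Lipschitz demand function (Besbes and Zeevi, 2012; Badanidiyuru et al., 2013; Ferreira et al., 2015, 2018).

The second group studies one product with an arbitrary decreasing demand curve. The exponent is $2/3$, both without inventory (Kleinberg and Leighton, 2003) and with it (Babaioff et al., 2015; Badanidiyuru et al., 2013).

The third group is closest to our work. Castiglioni et al. (2026a) show that a multivariate distribution function can be learned to accuracy $\epsilon$ on a grid from about $\epsilon^{-3}$ one-bit observations. Exploring first and exploiting afterwards then gives regret $T^{3/4}$. Our Lemma 1 is a variant of their result. Castiglioni et al. (2026b) reach $T^{7/10}$ in two dimensions. In both papers the best known lower bound is the one-dimensional $T^{2/3}$.

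The rank-based pricing model is due to Rusmevichientong et al. (2006) and Aggarwal et al. (2004), who study offline optimization.

**Thompson Sampling.** Russo and Van Roy (2018) observe that Thompson sampling can perform poorly when actions known to be suboptimal are informative. Theorem 3 shows that substitution among products can produce this effect.

### 1.3 Overview of Main Contributions

Let $\alpha_N$ be the infimum of the exponents $\alpha$ for which regret $T^\alpha\,\mathrm{polylog}(LT)$ can be guaranteed with $N$ products. Define
$$\alpha(k)=\frac{3k-1}{4k-1}=\frac34-\frac1{4(4k-1)}.$$
Our main result, Theorems 1 and 2, is that for all $N\ge2$,
$$\alpha\big(2^{\lfloor N/2\rfloor-1}\big)\ \le\ \alpha_N\ \le\ \alpha\big(\lfloor e\,N!\rfloor\big).$$

For example, $\alpha_4\ge5/7$ and $0.746<\alpha_{10}<0.75$. Combining exploration with exploitation therefore beats the explore-first exponent $3/4$ for every $N$, but the largest possible gain vanishes exponentially. We do not determine $\alpha_N$ exactly for fixed $N$.

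A natural response to the question of Ferreira et al. is to run their algorithm with a prior that encodes the structure of demand. Theorem 3 shows that this can fail, with an exponent that tends to $1$.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the guarantees, and Section 5 treats general distribution functions. Complete proofs are in the appendices.

## 2 Dynamic Pricing Model

### 2.1 Formulation

There are products $i=1,\dots,N$ and resources $j=1,\dots,M$. A unit of product $i$ uses $A_{ij}\in[0,1]$ units of resource $j$. The initial inventory of resource $j$ is $c_jT$, where $c_j\ge c_{\min}>0$. Each product has a ladder of at most $L$ prices in $[0,1]$, and $\mathcal P$ is the set of all combinations of these prices. Each period has three steps.

1. The retailer offers some $p\in\mathcal P$ or stays idle.
2. A customer is drawn independently from an unknown distribution $\mu$. She has an ordered list of products and a reservation price $v_i$ for each. She orders the first product on her list with $p_i\le v_i$, if there is one. The retailer observes only her order.
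3. The order is filled if inventory allows. Otherwise the season ends.

Let $d_i(p)$ be the probability that product $i$ is ordered. Mean revenue and mean consumption are
$$r(p)=\sum_ip_id_i(p),\qquad b_j(p)=\sum_iA_{ij}d_i(p).$$
A *mixture* $x$ is a distribution on $\mathcal P\cup\{\text{idle}\}$. Functions on $\mathcal P$ are set to zero at idle and extended linearly to mixtures.

**Relationship to Distribution Functions.** Suppose each ladder is numbered $1,2,\dots$, either upward or downward. We call $F$ a *distribution function* if $F(p)=\nu\{y\in\mathcal P:y\le p\}$ for a measure $\nu$ of mass at most one, where the comparison is coordinatewise in this numbering.

Number the ladder of product $i$ downward and all other ladders upward. The set of price vectors at which a given customer orders $i$ is then either empty or of the form $\{p:p\ge y\}$. Hence each $d_i$ is a distribution function in its own numbering.

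### 2.2 Model Discussion

We assume no independence, smoothness, bounded density or concavity, and no non-degeneracy of the LP. The only structure that the algorithm uses is that each $d_i$ is a distribution function.

We do assume that every combination of ladder prices is admissible. The remark after Theorem 3 shows that this matters.

Constants may depend on $N$, $M$ and $c_{\min}$. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log(LT)$ whose degree depends on $N$.

## 3 Local Probing Algorithm with Limited Inventory

Set $k_N=1$ and $k_s=1+(N-s)k_{s+1}$ for $s=N-1,\dots,0$. Then $k:=k_0=\lfloor eN!\rfloor$. Let $w\le1$ be a power of two within a factor of two of $T^{-1/(4k-1)}$, and define
$$\epsilon=w^k,\qquad \delta_s=w^{k_s},\qquad \omega=w^{1/3},\qquad \eta=\epsilon/\omega.$$
These choices give
$$\delta_1^{-N}=\frac w\epsilon,\qquad \delta_{s+1}^{-(N-s)}=\frac w{\delta_s},\qquad \eta^{-3}=\frac{w}{\epsilon^{3}},\qquad \frac\eta\omega\le\delta_1. \tag{1}$$
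For $s=N$, the left side of the second identity is read as $1$.

The algorithm calls two reconstruction routines, given in Lemmas 1 and 2. Each demand value that a routine requests is estimated from fresh observations, enough to reach the required accuracy with probability $1-T^{-2}$.

**Algorithm 1: Local Probing**

1. *Survey.* Use Lemma 1 to estimate every $d_i$ on all of $\mathcal P$ to within $\eta/N$. Let $\hat r$ and $\hat b$ be the resulting estimates.

2. *Shortlist.* Compute
$$\hat f=\max\{\hat r(x):\hat b_j(x)\le c_j+\eta\ \text{for all } j\}.$$
Let $\mathcal X$ contain the feasible mixtures with $\hat r(x)\ge\hat f-(2+2/c_{\min})\eta$. Let $\mathcal A$ contain each $a\in\mathcal P$ for which some $x^a\in\mathcal X$ has $x^a(a)\ge\omega$.

3. *Build Cells.* Let $G_{il}(y)$ be the value of $d_i$ when product $l$ has price $y$ and every other product has its last price in the numbering for $d_i$. Estimate it from the survey, clip to $[0,1]$, and take running maxima along that numbering to obtain $\hat G_{il}$. Put
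$$\phi_l(y)=y-\hat G_{ll}(y)+\sum_{i\ne l}\hat G_{il}(y).$$
For $s=1,\dots,N$, the level sets of $\lfloor\phi_l/\delta_s\rfloor$ are the *$s$-intervals* of ladder $l$. Their products are the *$s$-cells*.

4. *Probe.* Use Lemma 2 to estimate every $d_i$ on $\mathcal A$ to within $\epsilon/N$. Each requested price vector $q$ shares a cell with some $a\in\mathcal A$. To obtain one observation at $q$, move weight $\omega$ in $x^a$ from $a$ to $q$, and offer this mixture until the moved weight is drawn.

5. *Optimize.* Let $\tilde r,\tilde b$ use the probe estimates on $\mathcal A$ and the survey estimates elsewhere. Set $u=\epsilon$ on $\mathcal A$, $u=\eta$ on $\mathcal P\setminus\mathcal A$, and $\bar\epsilon=(M+2)\epsilon$. For the rest of the season, offer a solution of
$$\max\{\tilde r(x):\ \tilde b_j(x)\le c_j+\bar\epsilon\ \text{for all } j,\ \ u(x)\le\bar\epsilon\}.$$

The cells make probes cheap, because a probe has almost the same revenue and consumption as a shortlisted price vector. Exploring through nearly optimal mixtures keeps consumption balanced, as in the balanced exploration algorithm of Badanidiyuru et al. (2013).

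## 4 Theoretical Analysis

### 4.1 Benchmark and Linear Programming Relaxation

We define $Regret(T)$ as the expected revenue of the best policy that knows $\mu$, minus the expected revenue of the algorithm. Following Gallego and van Ryzin (1997), let
$$f^*=\max\{r(x):b_j(x)\le c_j\text{ for all }j\}.$$
The *loss* of a mixture is
$$\ell(x)=(f^*-r(x))^++\max_j\,(b_j(x)-c_j)^+.$$
By Fact B.1, regret is at most a constant times the expected total loss, plus $O(\sqrt T)$.

### 4.2 Analysis of the Local Probing Algorithm

**Theorem 1.** *For all ladders, all resource networks and all $\mu$, Algorithm 1 satisfies*
$$Regret(T)\le\tilde O\big(T^{\alpha(\lfloor eN!\rfloor)}\big).$$

*Proof Sketch.* Estimating demand everywhere to accuracy $\epsilon$ takes about $\epsilon^{-3}$ observations, each of which may incur constant loss. We need this accuracy only on the shortlist, but the shortlist can be an irregular set.

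We reconstruct demand there from mixed differences of decreasing order. Differences of order $s$ are measured inside $s$-cells, at a loss of $O(\delta_s)$ per observation. The differences of order $s+1$, which are already known, let one measurement serve many $s$-cells. The scales are chosen so that every order costs $\tilde O(w\epsilon^{-3})$. See Appendix A.2. □

### 4.3 Lower Bounds

In this section every product has the uniform ladder $\{1/L,2/L,\dots,1\}$ with $L=2T^2$. We take $c_j=1$, so inventory is ample.

**Theorem 2.** *Let $N\ge2$ and $k=2^{\lfloor N/2\rfloor-1}$. For every algorithm there is a distribution $\mu$ such that*
$$Regret(T)\ge\tilde\Omega\big(T^{\alpha(k)}\big).$$

*Proof Sketch.* We pair the products and make revenue nearly constant on a diagonal, where the two prices in each pair move in opposite directions. One diagonal point is secretly better by about $\epsilon$.

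Adding customers who buy only at that point would change demand elsewhere. We cancel these side effects one pair at a time. The cancellation is exact on the diagonal. Away from it, the remaining information is small compared with the revenue given up. Each added pair squares the number of price levels that the next pair can use. See Appendix A.3. □

Now consider Thompson sampling with a general prior. In each period it draws a demand model from the exact posterior and offers the solution of that model's LP. With ample inventory, the fixed-rate and updated-rate versions of Ferreira et al. coincide.

**Theorem 3.** *Let $N\ge2$. There is a prior such that, when $\mu$ is drawn from it and Thompson sampling uses it, the expected regret is*
$$\tilde\Omega\big(T^{1-1/(\lfloor N/2\rfloor+2)}\big).$$

By Theorem 1, Thompson sampling can therefore be polynomially suboptimal for every $N\ge4$. The proof also shows that if only a suitable subset of $\mathcal P$ is admissible, every algorithm suffers this regret.

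## 5 Extension: Multivariate Distribution Functions

Castiglioni et al. (2026a,b) study the following problem. A Lipschitz function $g:[0,1]^N\to[0,1]$ is known, and vectors $X_t\in[0,1]^N$ are drawn independently with unknown distribution function $F$. The learner chooses $p_t$, observes only whether $X_t\le p_t$, and earns $g(p_t)$ if so. Regret is measured against $T\sup_pg(p)F(p)$. We take the worst case over $F$ and over $g$ with a fixed Lipschitz constant.

**Theorem 4.** *The minimax regret of this problem is*

*(a) $\tilde O(T^{\alpha(\lfloor eN!\rfloor)})$ for every $N$;*

*(b) $\tilde\Omega(T^{\alpha(k)})$ with $k=2^{\lfloor(N-1)/2\rfloor}$ for every $N$;*

*(c) $\Omega(T^{13/19})$ for $N=2$.*

For $N\ge3$, parts (a) and (b) improve both previously known bounds, $T^{3/4}$ and $T^{2/3}$. For $N=2$, part (c) and the upper bound of Castiglioni et al. (2026b) place the exponent between $13/19\approx0.684$ and $0.7$.

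## 6 Conclusion

Rank-based substitution gives enough structure to keep the regret exponent below $3/4$ for any number of products, with inventory constraints and without distributional assumptions. No smaller exponent works for all $N$. Exploiting this structure can require prices that are optimal under no plausible demand model, and Thompson sampling never offers such prices.

Our results concern rates. The hidden factors grow quickly with $N$, and we have not tested the algorithm numerically. The exact value of $\alpha_N$ remains to be found, and our proofs do not cover customers who maximize valuation minus price.

## A Proofs for Sections 4 and 5

### A.1 Preliminaries

A *box* is a product of intervals.

**Lemma 1.** *Let $\nu$ be a measure of mass $m$ on a product of $s\le N$ ladders. Suppose an oracle returns the mass of any box to within $\xi$. Then $\tilde O(1+m/\xi)$ calls suffice to estimate the mass of every box to within $\tilde O(\xi)$.*

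*Proof.* Pad the ladders to a power of two, and let $\lambda=O(\log 2L)$ be the number of levels of dyadic intervals. Query the whole grid. Whenever an answer exceeds $2\xi$, *expand* that box by querying all boxes obtained by halving one side. No box is queried twice.

Expanded boxes have mass above $\xi$, and each point lies in at most $\lambda^s$ dyadic boxes. So there are at most $1+2s\lambda^sm/\xi$ calls.

If a dyadic box has mass above $3\xi$, then every dyadic box containing it is expanded, so it is queried. Assign the estimate zero to unqueried dyadic boxes. Every dyadic box is now estimated to within $3\xi$, and every box is a disjoint union of at most $(2\lambda)^s$ dyadic boxes. □

The mass of a box is an alternating sum of values of the distribution function at its corners. Approximate values of that function therefore implement the oracle.

**Lemma 2.** *Let $F$ be a distribution function on $\mathcal P$ and let $\mathcal A\subseteq\mathcal P$. Suppose that for $s=1,\dots,N$ each ladder is split into $O(1/\delta_s)$ $s$-intervals, and that the $s$-intervals refine the $(s+1)$-intervals. Then $F$ can be estimated on all of $\mathcal A$ to within $\epsilon/N$ from values of $F$ accurate to within some $\xi=\tilde\Omega(\epsilon)$.*

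*The requests fall into classes $s=1,\dots,N$. Class $s$ has $\tilde O(w/(\epsilon\delta_s))$ requests, each lying in an $s$-cell that meets $\mathcal A$.*

*Proof.* Identify prices with their numbers, and let $\nu$ be the measure of $F$. Regard single points as $0$-cells. Call a cell *active* if it meets $\mathcal A$.

For a set $S$ of $s$ coordinates, an *$S$-prism* at an active $s$-cell $C=\prod_lC_l$ is a set
$$\prod_{l\in S}(y'_l,y_l]\times\prod_{l\notin S}[1,y_l],\qquad y_l,y_l'\in C_l.$$
We call the first factor its *base* and the numbers $y_l$, $l\notin S$, its *heights*. Its mass is an alternating sum of $2^s$ values of $F$ inside $C$. The masses of the $\emptyset$-prisms are the values that we want. We estimate all prisms by downward induction on $s$.

*Measurements.* Fix $S$. Put two active $s$-cells in the same group if they have the same $s$-intervals in $S$ and lie in the same $(s+1)$-intervals outside $S$. For each group choose a point $a\in\mathcal A$ in one of its cells $C$. Apply Lemma 1 to the measure
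$$B\mapsto\nu\Big(B\times\prod_{l\notin S}[1,a_l]\Big)\qquad\text{on }\prod_{l\in S}(\min C_l,\max C_l].$$
All requests lie in $C$. For $s=0$, simply request $F(a)$.

*Transfer within a group.* Take an $S$-prism at any cell of the group. We have estimated the prism with the same base and with heights $a_l$. Change these heights to $y_l$ one at a time. Changing height $l$ adds or removes an $(S\cup\{l\})$-prism at the $(s+1)$-cell containing $a$. That cell is active, so this prism was estimated at the previous stage.

If $e_s$ is the largest error at stage $s$, then $e_N=\tilde O(\xi)$ and $e_s\le\tilde O(\xi)+Ne_{s+1}$. A suitable $\xi=\tilde\Omega(\epsilon)$ gives $e_0\le\epsilon/N$.

*Counting.* At each stage there are $O(\delta_1^{-N})=O(w/\epsilon)$ groups. Let $s\ge1$ and fix the $(s+1)$-intervals outside $S$. The corresponding groups have disjoint domains in the coordinates $S$, so their measures have total mass at most one. The total mass over all groups is therefore $O(\delta_{s+1}^{-(N-s)})=O(w/\delta_s)$, by (1).

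Lemma 1 now gives $\tilde O(w/(\epsilon\delta_s))$ requests at stage $s$. The $O(w/\epsilon)$ requests of stage $0$ are assigned to class $1$. □

### A.2 Proof of Theorem 1

By Fact B.1, we may ignore stock-outs and bound the expected total loss.

At most $T$ demand estimates are started, and each is inaccurate with conditional probability at most $T^{-2}$. Since $\ell\le2$, the periods after the first inaccurate estimate contribute $O(1)$ in expectation. We bound the loss before that time. If the horizon ends during some step, the total loss is only smaller.

**Part I: Survey and shortlist.** The survey requests $\tilde O(1/\eta)$ values. By Hoeffding's inequality each takes $\tilde O(\eta^{-2})$ observations. Its loss is thus $\tilde O(\eta^{-3})=\tilde O(w\epsilon^{-3})$.

The estimates $\hat r,\hat b$ are accurate to within $\eta$. A mixture with $b\le c+2\eta$ becomes feasible when its non-idle weights are divided by $1+2\eta/c_{\min}$. Hence
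$$f^*-\eta\le\hat f\le f^*+(1+2/c_{\min})\eta.$$
It follows that $\mathcal X$ contains every optimal mixture, and that every member of $\mathcal X$ has loss $O(\eta)$.

**Part II: Probes.** Every term of $\phi_l$ is bounded and nondecreasing in price. So there are $O(1/\delta_s)$ $s$-intervals. They are nested because $\delta_{s+1}/\delta_s$ is an integer.

The function $G_{il}$ is a marginal of the distribution function $d_i$. Changing only price $l$ from $y$ to $y'$ therefore changes $d_i$ by at most $|G_{il}(y)-G_{il}(y')|$. Clipping and running maxima preserve the accuracy of the survey, so within an $s$-interval this change is at most $\delta_s+2\eta$. Thus $r$ and $b$ vary by $O(\delta_s)$ on an $s$-cell.

A mixture used for a request of class $s$ has loss $O(\eta+\omega\delta_s)$. One observation takes $1/\omega$ periods in expectation, so by (1) it costs $O(\eta/\omega+\delta_s)=O(\delta_s)$. By Lemma 2, the expected loss of Step 4 is
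$$\sum_{s=1}^N\tilde O\Big(\frac w{\epsilon\delta_s}\cdot\frac1{\epsilon^2}\cdot\delta_s\Big)=\tilde O(w\epsilon^{-3}).$$

**Part III: The remaining season.** Take an optimal mixture $x^*$ supported on at most $M+1$ points. Since $x^*\in\mathcal X$, each of its price vectors outside $\mathcal A$ has weight below $\omega$. Hence
$$u(x^*)\le\epsilon+(M+1)\omega\eta=\bar\epsilon.$$
For every $x$, the errors in $\tilde r(x)$ and $\tilde b(x)$ are at most $u(x)$. So $x^*$ is feasible in Step 5, and the chosen mixture has loss at most $4\bar\epsilon$.

Combining the three parts,
$$Regret(T)\le\tilde O\big(w\epsilon^{-3}+T\epsilon+\sqrt T\big)=\tilde O\big(T^{(3k-1)/(4k-1)}\big).\qquad\square$$

### A.3 Proof of Theorem 2

Let $J=\lfloor N/2\rfloor-1$. Take powers of two $n_1,\dots,n_J\le n_{J+1}=n$, where $n$ is large and $n\le\sqrt T$. They are chosen in Part IV. In this proof, $\lesssim$ hides constants and powers of $\log n$. The letters $x,y,u,j,\epsilon$ are reused.

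**Part I: Customers.** Name $2J+2$ of the products $U_1,V_1,\dots,U_J,V_J,Z,B$. Each product has a *window* of prices.

- The windows of $U_j$ and $V_j$ consist of $n_j$ consecutive prices starting at $1/2$. Index that of $U_j$ upward by $x_j$, and that of $V_j$ downward by $y_j$.
- The window of $Z$ consists of $n$ consecutive prices starting at $1/2$, indexed upward by $z$.
- The window of $B$, and of any remaining product, is $\{1\}$.

All window prices of $U_j,V_j,Z$ are within $1/T$ of $1/2$. Until Part III, prices lie in their windows.

The *diagonal* is the set where $x_j=y_j$ for all $j$. Writing $[n]=\{1,\dots,n\}$ and $\Omega_j=[n_j]\times\dots\times[n_{J+1}]$, we identify the diagonal with $\Omega_1$.

A customer goes through levels $1,\dots,J$ in order. At level $j$ she has a *gate*, which has a position $u\in[n_j]$ and one of four kinds:

| kind | she passes when |
|---|---|
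| $\mathsf O$ | always |
| $\mathsf L$ | $y_j<u$ |
| $\mathsf C$ | $x_j\ge u$ and $y_j\le u$ |
| $\mathsf R$ | $x_j>u$ |

If a condition on $x_j$ fails, she buys $U_j$. Otherwise, if a condition on $y_j$ fails, she buys $V_j$.

At level $J+1$ she has a position $u\in[n]$ and one of two kinds. Kind $+$ buys $Z$ when $z\le u$, and kind $-$ buys $Z$ when $z<u$. Otherwise she buys nothing.

These are rank-based customers, because each passing condition says that a price is too high. We omit from the list any product that is never affordable in its window. A product that is always affordable in its window gets reservation price $1$.

Two properties are immediate.

- **(P1)** If $x_j=y_j$, exactly one of the gates $\mathsf L,\mathsf C,\mathsf R$ at position $u$ is passed.
- **(P2)** For fixed kinds and prices, the positions that produce a given outcome form a box.

Let $\mathcal T_j$ be the set of choices of kinds and positions at levels $j,\dots,J+1$, viewed as customers who start at level $j$. Let $\pi_j$ be uniform on $\mathcal T_j$. For a signed measure $\nu$ on $\mathcal T_j$, let $D(\nu,p)$ be the vector of masses of the outcomes at $p$, including no purchase.

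**Part II: Hiding a better price vector.** Below, $E_a$ is the average over $a\in\Omega_j$, and $\nu^-$ is the negative part of $\nu$.

**Lemma 3.** *For each $j\le J+1$ and $a\in\Omega_j$, there is a signed measure $\nu_a^j$ on $\mathcal T_j$ of total mass zero with the following properties.*

*(a) $\|\nu^j_a\|_1\lesssim1$. Pointwise, $(\nu^j_a)^-\lesssim n\pi_j$ and $E_a|\nu_a^j|\lesssim\pi_j$.*

*(b) Suppose $x_i=y_i$ for $j\le i\le J$. If $(x_j,\dots,x_J,z)=a$, then $D(\nu_a^j,p)$ moves one unit from no purchase to $Z$. Otherwise $D(\nu_a^j,p)=0$.*

*(c) Let $i\ge j$ be the first level with $x_i\ne y_i$, with $i=J+1$ if there is none. Then*
$$E_a\|D(\nu_a^j,p)\|_1\lesssim\frac1{n\prod_{l=j}^{i-1}n_l}.$$

*Proof.* For $j=J+1$, put mass $+1$ on kind $+$ and mass $-1$ on kind $-$, both at position $a$. All claims hold.

For $j\le J$, write $a=(u,a')$ and $\nu=\nu^{j+1}_{a'}$. Let $1_u$ be the unit mass at $u$. On $[n_j]\times\mathcal T_{j+1}$ define
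$$\sigma=1_u\otimes\nu^-,\qquad\tau=\sigma-H\sigma.$$
Here $H$ is the smoothing matrix of Fact B.2 on $\Omega_j$, applied separately for each choice of kinds.

Prefixing such a measure by $\mathsf L$, $\mathsf C$ or $\mathsf R$ assigns that kind at level $j$. Prefixing by $\mathsf O$ assigns the open kind and spreads the level-$j$ position uniformly, which does not affect choices. Set
$$\nu_a^j=\mathsf C(1_u\otimes\nu)+(\mathsf L+\mathsf C+\mathsf R-\mathsf O)\tau. \tag{2}$$

By Fact B.2(ii) and the symmetry of $H$, the marginal of $\tau$ on $[n_j]$ is zero. The measure $\nu$ has mass zero as well. So (2) has mass zero, and neither of its terms contributes to the outcomes $U_j$ and $V_j$.

*Claim (a).* By induction, $1_u\otimes|\nu|$ has mass $\lesssim1$, and its average over $a$ is $\lesssim$ the uniform distribution. The row-sum bound in Fact B.2(i) then gives the first and third bounds.

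For the second bound, note that $\mathsf C(1_u\otimes\nu+\sigma)$, $\mathsf L\sigma$ and $\mathsf R\sigma$ are nonnegative. By induction, $\mathsf O\sigma\lesssim n\pi_j$. The remaining terms come from $H\sigma$, and $|H\sigma|\lesssim n/|\Omega_j|$ by Fact B.2(i).

*Claims (b) and (c) when $x_j=y_j$.* By (P1), the second term of (2) contributes nothing. Hence
$$D(\nu_a^j,p)=1\{u=x_j\}\,D(\nu,p),$$
and both claims follow by induction.

*Claim (c) when $x_j\ne y_j$.* The first term of (2) contributes at most $E_{a'}\|D(\nu,p)\|_1\lesssim1/n$. By (P2), each coordinate of the second contribution is a signed sum of $O(1)$ numbers $\tau(Q)$, where $Q$ is a box with fixed kinds that does not depend on $a$. Since $H$ is symmetric,
$$E_a|\tau(Q)|\le\sum_{v\in\Omega_j}E_a\sigma(v)\,\big|1_Q-H1_Q\big|(v)\lesssim\frac1n.$$
The last step uses $E_a\sigma\lesssim1/|\Omega_j|$ and Fact B.2(iii). □

**Part III: The instances.** The base distribution $\mu_0$ has a *core* of mass $1/(4N)$, divided equally among the following populations.

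1. Customers distributed as $\pi_1$.
2. The same customers, with $B$ appended to the list at reservation price $1$.
3. An equal mixture of $N+1$ types: one that never buys and, for each product, one that always buys it.
4. For each $j\le J$, a population built as follows. Draw $u$ uniformly from $[n_j]$, and write $X=1\{x_j>u\}$ and $Y=1\{y_j\le u\}$. Make $U_j$ unaffordable exactly when $X=1$, and $V_j$ unaffordable exactly when $Y=1$. Use the lists $(U_j,V_j)$, $(U_j,B)$ and $(V_j,B)$ in proportions $2:1:1$.

The customers outside the core are *guards*, divided equally among the $N$ products. A guard lists only her own product, and her reservation price is the top of its window.

Up to $O(1/T)$, populations 1 and 2 together give constant revenue in the windows. So do population 3 and the guards. The revenue of population 4 is a constant minus a positive multiple of
$$E_u[1-X-Y+2XY]=E_u[XY+(1-X)(1-Y)]=\frac{|x_j-y_j|}{n_j},$$
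again up to $O(1/T)$. So for constants $r^\circ$ and $\kappa>0$, the revenue under $\mu_0$ is
$$r^\circ-\kappa\,\mathrm{pen}(p)+O(1/T),\qquad\mathrm{pen}(p)=\sum_{j\le J}\frac{|x_j-y_j|}{n_j}. \tag{3}$$

For $a\in\Omega_1$, set $\mu_a=\mu_0+\epsilon\nu_a^1$ with $\epsilon=1/(n\log^Cn)$. For a large constant $C$, Lemma 3(a) shows that $\mu_a$ is a probability distribution, that mass is removed only from population 1, and that $\epsilon\|\nu_a^1\|_1\le\kappa/(4n)$.

For arbitrary $p\in\mathcal P$, let $\bar p$ be obtained by clipping each price to its window. Core customers choose identically at $p$ and at $\bar p$. In every instance, $p$ earns strictly less than $\bar p$ when the two differ:

- If no price is above its window, all choices agree and some guards pay less.
- If some price is above its window, at least $3/(8N)$ is lost on guards, and at most $1/(4N)$ is gained on the core.

Put $\gamma=\epsilon/4$. By (3) and Lemma 3(b), $a$ is the unique best price vector under $\mu_a$, and every $p$ with $\bar p\ne a$ is worse by at least $\gamma$.

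Let $\Delta(p)$ be the optimality gap of $p$ under $\mu_0$, and let $i$ be the index of Lemma 3(c) for $\bar p$. By (3),
$$\Delta(p)+\gamma\gtrsim1/n_i. \tag{4}$$

Let $\mathrm{KL}_a(p)$ be the Kullback–Leibler divergence of the outcome at $p$ under $\mu_0$ from the outcome under $\mu_a$. Population 3 keeps all outcome probabilities above a positive constant. Bounding KL by the $\chi^2$ divergence and using Lemma 3(a) and (c),
$$E_a\mathrm{KL}_a(p)\lesssim\epsilon^2E_a\|D(\nu_a^1,\bar p)\|_1^2\lesssim\frac1{n^3\,n_1\cdots n_{i-1}}. \tag{5}$$

**Part IV: Choice of scales.** Let $m$ be a power of two and set $n_j=m^{2^{j-1}}$. Then $n=m^k$ with $k=2^J$, and $n_1\cdots n_{i-1}=n_i/m$. By (4) and (5),
$$E_a\mathrm{KL}_a(p)\lesssim\frac m{n^4}\cdot\frac{\Delta(p)+\gamma}\gamma.$$
Idling gives no information and has a constant gap.

Choose $m$ of order $T^{1/(4k-1)}\log^{C'}T$, with $C'$ a large constant. Fact B.3 then applies with $G_a=\{p:\bar p=a\}$. Some instance has regret at least
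$$T\gamma/2=\tilde\Omega(T/m^k)=\tilde\Omega\big(T^{(3k-1)/(4k-1)}\big).\qquad\square$$

### A.4 Proof of Theorem 3

Use the same construction with $n_1=\dots=n_J=n$, and take the uniform prior on $\{\mu_a\}$. The unique optimum under $\mu_a$ is $a$, so Thompson sampling offers only diagonal points. By (3), its regret under $\mu_0$ is $O(1)$.

On the diagonal, (5) gives $E_a\mathrm{KL}_a(p)\lesssim n^{-(J+3)}$. Choose $n$ of order $T^{1/(J+3)}\log^{C'}T$, so that this average is at most $1/(16T)$.

Apply Fact B.3 with the diagonal as the action set. The average regret over $a$ is at least $T\gamma/2=\tilde\Omega(T^{1-1/(J+3)})$. The same argument applies to any algorithm if only the diagonal is admissible. □

### A.5 Proof of Theorem 4

**Part (a).** Rounding a point upward to the grid of step $1/T$ does not decrease $F$, and it changes $g$ by $O(1/T)$. Run Algorithm 1 on this grid with the single demand function $F$, revenue $gF$ and no resource consumption. In Step 3, let $\phi_l(y)$ be $y$ plus the estimated $l$-th marginal of $F$. Both $g$ and $F$ vary by $O(\delta_s)$ on an $s$-cell, so Appendix A.2 applies.

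**A reduction for parts (b) and (c).** Let $\mathcal G\subset[0,1/2]^N$ be a product grid containing the origin, and let $\mathbf 1=(1,\dots,1)$. Suppose we are given two objects:

- a distribution $\pi$ on $\mathcal G\cup\{\mathbf 1\}$ whose marginal mass at each positive grid value is $O(1)$ times the length of the preceding grid step;
- an $O(1)$-Lipschitz function $\mathrm{pen}\ge0$ on $\mathcal G$ with minimum zero.

Form a base distribution from four equal parts: $\pi$, an atom at the origin, an atom at $\mathbf 1$, and mass spread along the coordinate axes in proportion to step length. Its distribution function $F_0$ lies in $[1/4,3/4]$ on $\mathcal G$. Each grid step raises $F_0$ by an amount comparable to the length of that step.

For a small constant $\kappa$, the function
$$g=\frac{1/4-\kappa\,\mathrm{pen}}{F_0}$$
is therefore nonincreasing and $O(1)$-Lipschitz on $\mathcal G$, with values in $[1/4,1]$. Extend it by multilinear interpolation and by clipping coordinates to the range of the grid. Then multiply it by $\min(1,2-2p_1)$.

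For any distribution on $\mathcal G\cup\{\mathbf 1\}$, the query $\mathbf 1$ gives neither reward nor information. Any other query gives the same feedback as the largest grid point below it, and no more reward. We may therefore restrict the learner to $\mathcal G$, where the base reward is $1/4-\kappa\,\mathrm{pen}$. Scaling $g$ by a constant meets any prescribed positive Lipschitz bound.

**Part (b).** Let $N=2J+1$; an extra coordinate can be left unused. Map the window indices of Appendix A.3 to the coordinates
$$\frac{x_j-1}{2n_j},\qquad\frac{n_j-y_j}{2n_j},\qquad\frac{n-z}{2n}.$$
Map each customer in $\mathcal T_1$ to the least grid point at which she buys $Z$, or to $\mathbf 1$ if there is none.

Apply the reduction to the image of $\pi_1$ and the penalty in (3). Perturb the base by the images of $\epsilon\nu_a^1$. This changes $F_0$ by $\epsilon$ times the $Z$-coordinate of $D(\nu_a^1,p)$.

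Since $g\ge1/4$ on the grid, the point $a$ is better than every other by at least $\gamma=\epsilon/4$. Bounds (4) and (5) hold as before, and Part IV of Appendix A.3 gives the claim with $k=2^J$.

**Part (c).** Take a large integer $h$ and put $m=h^3$. Each axis has $m$ blocks of $h$ points. Steps have length $1/(4mh)$ within blocks and $1/(4m)$ between blocks.

Index the first axis by $(i,u)\in[m]\times[h]$, with $u$ increasing within each block. Index the second by $(j,v)$, with $v$ decreasing within each block. Call a grid point a *corner* if both coordinates are first in their blocks, and an *edge point* if exactly one is.

Let $\pi$ put half its mass uniformly on corners and half uniformly on edge points. Let $\mathrm{pen}=|u-v|/(mh)$. These satisfy the conditions of the reduction.

Set $\psi(t)=(1-t/h)\,1\{0\le t\le h\}$ and
$$W_{i_0,j_0,s}=\psi(i-i_0)\,\psi(j-j_0)\,\big(1\{u\ge s\}+1\{v<s\}-1\big).$$
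This function vanishes when $u=v$. For $a=(i_0,j_0,s)\in[m]^2\times\{2,\dots,h-1\}$, define
$$f_a=1\{i=i_0,\ j=j_0,\ u=s\}+W_{i_0,j_0,s+1}+W_{i_0,j_0+1,s}.$$

Consider the signed measure with distribution function $f_a$, obtained by taking mixed differences.

- Within each product of two blocks, $f_a$ is a function of $u$ plus a function of $v$. So only corners and edge points carry mass.
- Corners carry mass $O(1)$ in absolute value.
- Each $W$ puts mass at least $-1/h$ on every edge point. Indeed, its two indicators are nondecreasing along their axes within blocks, and the increments of $\psi$ are at least $-1/h$.
- The first term of $f_a$ has at most two negative edge masses, each equal to $-1$. One is at $(i_0,s+1)$, at the start of block $j_0$. The other is at $(i_0,s)$, at the start of block $j_0+1$. The two $W$ terms put mass $+1$ at exactly these points.

The base has mass $\Omega(m^{-2})$ at each corner and $\Omega(m^{-2}h^{-1})$ at each edge point. So for $\epsilon=c/m^2$ with a small constant $c$, the function $F_a=F_0+\epsilon f_a$ defines a probability distribution, after adjusting the atom at $\mathbf 1$.

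Where $u=v$, the function $f_a$ is the indicator of a single point. Elsewhere $\mathrm{pen}\ge h^{-4}$, which is much larger than $\epsilon=ch^{-6}$. Under $F_a$, that point is therefore better than every other by at least $\gamma=\epsilon/4$.

Fix a query and draw $a$ uniformly. There are two cases.

- If $u=v$, then $f_a\ne0$ with probability $O(m^{-2}h^{-1})$. So $E_a\mathrm{KL}_a=O(h^{-19})$.
- If $|u-v|=\rho\ge1$, then $f_a\ne0$ leaves $O(h)$ choices for each of $i_0$ and $j_0$, and $O(\rho)$ choices for $s$. So $E_a\mathrm{KL}_a=O(\epsilon^2h\rho/m^2)=O(\rho h^{-17})$, while $\Delta/\gamma=\Omega(\rho h^2)$.

In both cases, $E_a\mathrm{KL}_a\le O(h^{-19})\,(\Delta+\gamma)/\gamma$. Take $h$ to be a large constant times $T^{1/19}$. Fact B.3 gives regret at least $T\gamma/2=\Omega(T^{13/19})$. □

## B Useful Facts

**Fact B.1.** *Suppose an algorithm, run without regard to stock-outs, uses mixture $x_t$ in period $t$. Then*
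$$Regret(T)=O\Big(\sqrt T+E\sum_{t=1}^T\ell(x_t)\Big).$$

*Proof.* For any policy, let $Tx(p)$ be the expected number of offers of $p$, including the period of an unfilled order. Then $b_j(x)\le c_j+1/T$. Scaling $x$ to feasibility shows that the policy earns at most $Tf^*+1/c_{\min}$.

Without stock-outs, the algorithm earns at least $Tf^*-E\sum_t\ell(x_t)$. Let $\Xi$ be the largest amount, over $j$ and $0\le t\le T$, by which consumption of resource $j$ through period $t$ exceeds $c_jt$. Doob's inequality gives
$$E\,\Xi\le E\sum_t\ell(x_t)+2M\sqrt T.$$
If the first unfilled order occurs in period $t$, then $c_j(T-t)<\Xi$ for some $j$. The revenue lost to stock-outs is thus at most $1+\Xi/c_{\min}$. □

The next fact describes the sparse-grid projection of Smolyak (1963) in the Haar basis.

**Fact B.2.** *Let $\Omega$ be a product of $s$ sets $[n_i]$, where $n_i\le n$ and all sizes are powers of two. Put $\Lambda=4^s(1+\log_2n)^s$. There is a symmetric matrix $H$ on $\Omega$ with the following properties.*

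*(i) Its entries are at most $\Lambda n/|\Omega|$ in absolute value, and its absolute row sums are at most $\Lambda$.*

*(ii) $Hf=f$ whenever $f$ depends on only one coordinate.*

*(iii) For every box $Q$, the average of $|1_Q-H1_Q|$ over $\Omega$ is at most $\Lambda/n$.*

*Proof.* Let $P_{i,l}$ average coordinate $i$ within each of its $2^l$ equal dyadic intervals. Set $R_{i,0}=P_{i,0}$ and $R_{i,l}=P_{i,l}-P_{i,l-1}$. The products $\bigotimes_iR_{i,l_i}$ are symmetric, sum to the identity, and number at most $(1+\log_2n)^s$. Let $H$ be the sum of those with $\sum_il_i\le\log_2n$.

Each included product has entries at most $2^sn/|\Omega|$ in absolute value and absolute row sums at most $2^s$. This gives (i).

A function of one coordinate is annihilated by every product in which another coordinate has $l_i>0$. All remaining products are included, which gives (ii).

For an interval $I$ and $l\ge1$, the function $R_{i,l}1_I$ is bounded by one and is supported on at most two intervals of level $l-1$. Its average absolute value is thus at most $4\cdot2^{-l}$, and this bound also holds for $l=0$. Each omitted product therefore contributes at most $4^s/n$ to the average in (iii). □

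The last fact is a standard change-of-measure argument; see Lattimore and Szepesvári (2020).

**Fact B.3.** *Consider bandit instances $\mu_0$ and $\mu_a$, $a\in\Omega$, with $|\Omega|\ge4$ and no inventory constraints. Let $G_a$ be disjoint sets of actions such that every action outside $G_a$ has gap at least $\gamma$ under $\mu_a$. Let $\Delta$ denote the gap under $\mu_0$. Suppose that for every action $p$,*
$$E_a\mathrm{KL}_a(p)\le\frac{\Delta(p)+\gamma}{16T\gamma}.$$
*Then every algorithm has either regret above $T\gamma$ under $\mu_0$, or average regret at least $T\gamma/2$ over the instances $\mu_a$.*

*Proof.* Suppose the regret under $\mu_0$ is at most $T\gamma$. By the chain rule, the divergence between the histories under $\mu_0$ and $\mu_a$ averages at most $1/8$. By Pinsker's and Jensen's inequalities, their total variation distance averages at most $1/4$.

Under $\mu_0$, the expected fraction of periods spent in $G_a$ averages at most $1/|\Omega|\le1/4$. Under $\mu_a$, it therefore averages at most $1/2$. Every other period costs at least $\gamma$. □
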